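# A short proof of equilibrium selection in state based potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marden (2012) proved that state based log-linear learning selects exactly the potential maximizers in a class of finite state based games. In this class the potential does not depend on the state, the state process is irreducible and aperiodic under each fixed action profile, and the gain from a unilateral deviation is at most the change in potential, with equality in some reachable state. The original proof rearranges resistance trees. We give a short, self-contained proof that sorts the action profiles and balances probability flow across the resulting cuts. It needs no aperiodicity, and it shows that at every temperature the stationary distribution of the action profile is within a fixed factor of the Gibbs distribution. We also give a brief proof of Marden's convergence theorem for finite memory better reply processes with inertia in finite ordinal state based potential games.

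*Keywords:* Game theory; Log-linear learning; Stochastic stability

## 1. Introduction

A multiagent system can be controlled by assigning each agent a utility function and a learning rule. When the utilities form an exact potential game (Monderer & Shapley, 1996), log-linear learning is a natural choice of rule. Its stationary distribution is the Gibbs distribution of the potential, which concentrates on the potential maximizers as the temperature falls (Blume, 1993). The proof is a one-line check of detailed balance.

Marden (2012) enlarged this design framework by letting utilities depend on a Markovian state. His equilibrium selection theorem (Theorem 5.1 of that paper) says that, under three conditions recalled below, log-linear learning still selects the maximizers of a state invariant potential. Detailed balance now fails in general. The original proof, the only one we know of, therefore uses the spanning tree criterion of Young (1993). It computes resistances, shows by modifying trees that optimal trees contain only edges of a special type, and then moves the root of a tree one deviation at a time.

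The main contribution of this paper is a proof that needs no trees and no perturbation theory. Let $h(a)$ be the stationary probability of the profile $a$ divided by its Gibbs probability. The three conditions imply that the probability flow from $a$ to $b$ equals $h(a)$ times a symmetric weight, up to a constant factor. Sort the profiles by $h$ and cut the list anywhere. The flows across the cut in the two directions are equal and the symmetric weights cancel, so consecutive values of $h$ differ by at most a constant factor. This gives the selection theorem together with explicit bounds at every temperature (Theorem 3.1).

The ingredients have a history. Flow balance across a cut is classical (Kelly, 1979). The closest argument is that of Connors and Kumar (1988), who use balance across cuts in simulated annealing to show that a state's cost plus its order of recurrence is constant on connected sets of recurrent states. O'Cinneide (1993) showed that bounded relative changes in transition probabilities cause bounded relative changes in the stationary distribution; see also Solan and Vieille (2003). Our Lemma 3.3 is an instance of that principle with a reversible reference chain, which is what makes its proof so short. Betz and Le Roux (2015) develop a general calculus for merging states that communicate at nonvanishing rates, and our Lemma 3.1 is an explicit special case of their Proposition 16. What we add is the observation that these two elementary cases suffice for Marden's theorem. We prove both directly and invoke none of the general results.

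The second, more modest, contribution concerns the other learning theorem of Marden (2012, Theorem 4.2). It states that finite memory better reply processes with inertia converge in finite ordinal state based potential games, and it carries a result of Young (2005) over to that setting. We derive it by maximizing the potential over a recurrent class. Recurrent class arguments are standard for better reply dynamics; see, e.g., Candogan, Ozdaglar, and Parrilo (2013).

## 2. Preliminaries

### 2.1. Background: finite Markov chains

We use two textbook facts. A finite irreducible Markov chain has a unique stationary distribution, which is strictly positive and spans the solutions of the balance equations. A finite Markov chain almost surely enters a closed communicating class.

### 2.2. State based games

The definitions follow Marden (2012). A finite *state based game* has agents $N=\{1,\dots,n\}$, finite action sets $\mathcal A_i$ with product $\mathcal A$, a finite state space $X$, utilities $U_i:\mathcal A\times X\to\mathbb R$, and transition probabilities $P(x'\mid a,x)$. In period $t$ the agents observe $x(t)$ and choose $a(t)$. The state $x(t+1)$ is then drawn from $P(\cdot\mid a(t),x(t))$.

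Write $P_a$ for the Markov chain on $X$ obtained by holding the profile $a$ fixed. The set of states that can follow $a$ is
$$X(a):=\{x'\in X: P(x'\mid a,x)>0\text{ for some }x\in X\}.$$
A *deviation of agent $i$ from $a$* is a profile $b=(b_i,a_{-i})$ with $b_i\neq a_i$.

## 3. Equilibrium selection in state based potential games

### 3.1. State based log-linear learning

Fix positive numbers $q_0,q_1,\dots,q_n$ with sum one. They do not vary with the temperature $\tau>0$. Put
$$\sigma(s):=\frac1{1+e^{-s/\tau}}.$$
Suppose that $a(t-1)=a$ and $x(t)=x$. With probability $q_0$ the period is *idle* and $a$ is repeated. With probability $q_i$, agent $i$ draws a deviation $b$ from $a$ uniformly at random, if it has any, and adopts it with probability
$$\sigma\big(U_i(b,x)-U_i(a,x)\big).$$
If no deviation is adopted, $a$ is repeated.

As in Marden (2012), we study the Markov chain of pairs $[a(t-1),x(t)]$. It takes values in
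$$Z:=\{[a,x]:a\in\mathcal A,\ x\in X(a)\}.$$
Let $\mu$ denote its stationary distribution, which we will see is unique. Set $\mu=0$ outside $Z$, and let $\nu(a):=\sum_x\mu(a,x)$. A pair $[a,x]$ is *stochastically stable* if $\lim_{\tau\to0^+}\mu(a,x)>0$.

Let $p$ be the smallest positive value of $P(x'\mid a,x)$. Given $\phi:\mathcal A\to\mathbb R$, define
$$M:=|\mathcal A|,\qquad \delta:=\frac{(q_0p)^{|X|-1}}{|X|},\qquad \pi(a):=\frac{e^{\phi(a)/\tau}}{\sum_{b\in\mathcal A}e^{\phi(b)/\tau}}.$$
The constant $\delta\in(0,1]$ does not depend on $\tau$.

**Theorem 3.1.** *Consider a finite state based game and a function $\phi:\mathcal A\to\mathbb R$. Suppose that the following hold for every $a\in\mathcal A$.*

*(i) The chain $P_a$ is irreducible on $X(a)$.*

*(ii) For every agent $i$, every deviation $b$ of $i$ from $a$, and every $x\in X(a)$,*
$$U_i(b,x)-U_i(a,x)\le\phi(b)-\phi(a).$$

*(iii) For every such $i$ and $b$, equality holds in (ii) for some $x\in X(a)$.*

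*Then for every $\tau>0$, state based log-linear learning has a unique stationary distribution, and for all $[a,x]\in Z$,*
$$\delta^{M}\pi(a)\le\mu(a,x)\le\nu(a)\le\delta^{1-M}\pi(a).\tag{1}$$
*A pair $[a,x]$ is stochastically stable if and only if $a$ maximizes $\phi$ and $x\in X(a)$.*

This contains Theorem 5.1 of Marden (2012), which assumes in addition that $P_a$ is aperiodic and that $\phi$ is an ordinal state based potential. The qualification $x\in X(a)$ is implicit in that statement and explicit in the last sentence of its proof. It is necessary because pairs outside $Z$ have probability zero.

### 3.2. Proof of Theorem 3.1

Lemma 3.1 shows that each state in $X(a)$ carries at least a fixed share of the probability of $a$. Lemma 3.2 uses this to estimate the flow between two profiles. Lemma 3.3 balances these flows across cuts.

Fix $\tau>0$. By (i), idle periods connect all pairs in $Z$ that share a profile. Every deviation has positive probability, and any two profiles are joined by a sequence of deviations. The chain is therefore irreducible on $Z$, so $\mu$ is unique and is positive on $Z$.

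**Lemma 3.1.** *For every $[a,x]\in Z$, we have $\mu(a,x)\ge\delta\nu(a)$.*

**Proof.** If $P(y'\mid a,y)>0$, an idle period leads from $[a,y]$ to $[a,y']$ with probability at least $q_0p$. Stationarity then gives $\mu(a,y')\ge q_0p\,\mu(a,y)$. By (i), every $y\in X(a)$ leads to $x$ in at most $|X|-1$ such steps, so
$$\mu(a,x)\ge(q_0p)^{|X|-1}\mu(a,y).$$
Choose $y$ with $\mu(a,y)\ge\nu(a)/|X|$. $\square$

For distinct profiles $a,b$, let $F(a,b)$ be the stationary probability that $a(t-1)=a$ and $a(t)=b$. Let $r(a,b):=q_i/(|\mathcal A_i|-1)$ if $b$ is a deviation of agent $i$ from $a$, and let $r(a,b):=0$ if $b$ is not a deviation from $a$. Define
$$h(a):=\frac{\nu(a)}{\pi(a)},\qquad w(a,b):=r(a,b)\,\frac{\pi(a)\pi(b)}{\pi(a)+\pi(b)}.$$
Note that $w(a,b)=w(b,a)$.

**Lemma 3.2.** *For distinct $a,b\in\mathcal A$,*
$$\delta\,h(a)w(a,b)\le F(a,b)\le h(a)w(a,b).$$

**Proof.** All three terms vanish unless $b$ is a deviation of some agent $i$ from $a$. In that case
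$$F(a,b)=r(a,b)\sum_{x\in X(a)}\mu(a,x)\,\sigma\big(U_i(b,x)-U_i(a,x)\big).$$
Since $\sigma(\phi(b)-\phi(a))=\pi(b)/(\pi(a)+\pi(b))$, we also have
$$h(a)w(a,b)=r(a,b)\,\nu(a)\,\sigma\big(\phi(b)-\phi(a)\big).$$
The upper bound follows from (ii), because $\sigma$ is increasing. For the lower bound, keep only the term supplied by (iii) and apply Lemma 3.1. $\square$

**Lemma 3.3.** *For every $a\in\mathcal A$, we have $\delta^{M-1}\le h(a)\le\delta^{1-M}$.*

**Proof.** List the profiles so that $h(a^1)\ge\dots\ge h(a^M)$. Fix $1\le k<M$, and put
$$S:=\{a^1,\dots,a^k\},\qquad W:=\sum_{a\in S,\ b\notin S}w(a,b).$$
Some deviation leaves $S$, so $W>0$. In stationarity the events $a(t-1)\in S$ and $a(t)\in S$ are equally likely. Hence the probability of leaving $S$ equals the probability of entering it. By Lemma 3.2 and the symmetry of $w$,
$$\delta\,h(a^k)\,W\le\sum_{a\in S,\ b\notin S}F(a,b)=\sum_{a\in S,\ b\notin S}F(b,a)\le h(a^{k+1})\,W.$$
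Thus $h(a^{k+1})\ge\delta h(a^k)$ for every $k<M$, and so $\min h\ge\delta^{M-1}\max h$. Finally, $\sum_a\pi(a)h(a)=1$ gives $\min h\le1\le\max h$. Both bounds follow. $\square$

Lemmas 3.1 and 3.3 give (1). If $a$ does not maximize $\phi$, then $\pi(a)\to0$ as $\tau\to0^+$, and so $\mu(a,x)\to0$. If $a$ maximizes $\phi$, then $\pi(a)\ge1/M$, and so $\mu(a,x)\ge\delta^M/M$ for all $\tau>0$ and all $x\in X(a)$.

It remains to check that $\mu(a,x)$ has a limit for $[a,x]\in Z$. Replacing one of the balance equations by $\sum\mu=1$ gives a nonsingular linear system for $\mu$. Its coefficients are rational functions of finitely many exponentials $e^{\lambda/\tau}$. By Cramer's rule, $\mu(a,x)$ is a quotient of two nonzero finite sums $\sum_jc_je^{\lambda_j/\tau}$ with real constants $c_j,\lambda_j$. Keeping the leading term of each sum gives $\mu(a,x)\sim ce^{\lambda/\tau}$ for some $c>0$ and $\lambda\in\mathbb R$. Since $\mu(a,x)\le1$, we have $\lambda\le0$, and the limit exists. This proves Theorem 3.1. $\square$

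### 3.3. Illustration

When $|X|=1$ we have $\delta=1$, and (1) becomes the classical identity $\nu=\pi$. In general, if $\phi$ is not constant and $g$ is the gap between its two largest values, then (1) bounds the stationary probability of playing a nonmaximizer by
$$(M-1)\,\delta^{1-M}e^{-g/\tau}.$$
We do not claim that the constant is sharp. The next example shows that some constant is needed in (1).

**Example 3.1.** Take one agent with actions $\{0,1\}$, states $\{u,v\}$, and $\phi(a)=a$. The utility is $1$ at $[1,u]$ and $0$ elsewhere. After action $0$ the next state is uniform on $\{u,v\}$, and after action $1$ it is $u$. Conditions (i)–(iii) hold, with equality in (ii) at $u$. Here $\mu(0,u)=\mu(0,v)$, so $F(0,1)=F(1,0)$ gives
$$\frac{\nu(0)}{\nu(1)}=\frac{2\sigma(-1)}{\sigma(1)+\sigma(0)}\sim\frac43\,e^{-1/\tau}=\frac43\cdot\frac{\pi(0)}{\pi(1)}\qquad(\tau\to0^+).$$
The only stochastically stable pair is $[1,u]$. The pair $[1,v]$ has a maximizing action but lies outside $Z$.

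## 4. Better reply learning in state based potential games

### 4.1. Finite memory better reply with inertia

In this section the potential may depend on the state, and conditions (i)–(iii) are not assumed. Define the better reply sets
$$B_i(a;x):=\{b_i\in\mathcal A_i:U_i(b_i,a_{-i},x)>U_i(a,x)\}.$$
A game is an *ordinal state based potential game* if some $\phi:\mathcal A\times X\to\mathbb R$ satisfies the following for all $a$, $x$ and $i$:

- (P1) $\phi(b_i,a_{-i},x)>\phi(a,x)$ whenever $b_i\in B_i(a;x)$.
- (P2) $\phi(a,x')\ge\phi(a,x)$ whenever $P(x'\mid a,x)>0$.

A pair $[a,x]$ is a *recurrent state equilibrium* if $x$ lies in a closed communicating class $R$ of $P_a$ and $B_i(a;y)=\emptyset$ for all $i\in N$ and $y\in R$.

Fix a memory length $m\ge1$. The *record* $s$ at time $t$ consists of the profiles $a(t-m),\dots,a(t-1)$ and the states $x(t-m),\dots,x(t)$. Each agent associates with each record a set $B_i^m(s)\subseteq\mathcal A_i$ with two properties:

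- (B1) Each element of $B_i^m(s)$ lies in $B_i(a;x)$ for some profile $a$ and some state $x$ appearing in $s$.
- (B2) An action that lies in $B_i(a;x(t))$ for every profile $a$ appearing in $s$ belongs to $B_i^m(s)$.

The agents choose independently. Agent $i$ repeats its last action if $B_i^m(s)$ is empty. Otherwise it repeats with probability $\epsilon\in(0,1)$, its inertia, and draws uniformly from $B_i^m(s)$ with probability $1-\epsilon$.

### 4.2. Convergence

**Theorem 4.1** (Marden, 2012, Theorem 4.2). *Suppose that all agents in a finite ordinal state based potential game follow this process, from any initial record. Then almost surely, from some time on, $a(t)$ is constant and $[a(t),x(t)]$ is a recurrent state equilibrium.*

**Proof.** The records form a finite Markov chain, which almost surely enters a closed communicating class $C$. Call $\phi(a(t-1),x(t))$ the value of a record. Choose a record in $C$ of largest value $v$, and let $a$ be its last profile.

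Starting from this record, the agents can repeat $a$ for any finite time with positive probability. The records so produced lie in $C$, and by (P2) they all have value $v$. During these repetitions the state can enter a closed communicating class $R$ of $P_a$, spend $m$ further periods there, and then reach any prescribed $x\in R$. Call a record *settled* if all its profiles equal $a$ and all its states lie in $R$. We have shown that, for each $x\in R$, the class $C$ contains a settled record with current state $x$, and that $\phi(a,x)=v$.

Suppose that $b_i\in B_i(a;x)$ for some $i$ and some $x\in R$. By (B2) and inertia, the profile $b=(b_i,a_{-i})$ can follow the corresponding settled record. By (P2) and (P1), any ensuing state $x'$ satisfies
$$\phi(b,x')\ge\phi(b,x)>\phi(a,x)=v,$$
contradicting the choice of $v$. Hence $[a,x]$ is a recurrent state equilibrium for every $x\in R$.

By (B1), no agent changes its action at a settled record, so the settled records form a closed set. This set meets the communicating class $C$ and therefore contains it. $\square$

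## 5. Conclusions

Under conditions (i)–(iii), state based log-linear learning need not be reversible, but the flow from $a$ to $b$ stays within a fixed factor of $h(a)$ times a symmetric weight. Balancing $|\mathcal A|-1$ cuts then compares the stationary distribution with the Gibbs distribution at every temperature, and equilibrium selection follows. Each hypothesis has a single role in the estimates. Irreducibility and idle periods spread probability over the states, condition (ii) bounds the flows from above, and condition (iii) bounds them from below.
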